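# Cox's Theorem for Tame Rules in Large Finite Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern showed that Cox's derivation of probability fails in finite domains, and asked what would restore it in a single finite domain. Suppose that only impossible events get belief 0, and that the rules for conjunction and negation are continuous, strictly monotone, and *tame* (definable in an o-minimal structure). I show that on every sufficiently large finite domain, belief is then probability up to finitely many fixed increasing rescalings. If the conjunction rule is also associative, or analytic in the open square, one rescaling suffices, which is Cox's conclusion. The size needed depends only on the rules, and is at most $3d^2$ for polynomial rules of degree $d$. No density or extendibility assumption is used. Counterexamples of every large size show that the one-rescaling theorem needs an extra hypothesis on conjunction, and that it fails if tameness is replaced by infinite differentiability.

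## 1. Introduction

Cox (1946) argued that any reasonable numerical calculus of belief is probability in disguise. His argument concerns numbers $\mathrm{Bel}(V|U)$, the credibility of $V$ given $U$, where $V$ and $U\ne\emptyset$ are subsets of a domain $W$. I write $\mathrm{Bel}(V)$ for $\mathrm{Bel}(V|W)$. Negation and conjunction are to be computed by fixed functions $S$ and $F$:

**A1.** $\mathrm{Bel}(\overline V|U)=S(\mathrm{Bel}(V|U))$.

**A2.** $\mathrm{Bel}(V\cap V'|U)=F(\mathrm{Bel}(V'|V\cap U),\mathrm{Bel}(V|U))$ whenever $V\cap U\neq\emptyset$.

The intended conclusion is that Bel is *isomorphic to a probability*. For beliefs in $[0,1]$, this means that there are an increasing homeomorphism $g$ of $[0,1]$ and a probability Pr with

$$g(\mathrm{Bel}(V|U))=\Pr(V|U).\tag{1}$$

Halpern (1999a) gave a counterexample on twelve points, with $S(x)=1-x$ and $F$ increasing and infinitely differentiable. The difficulty is that Cox solves functional equations for $F$ and $S$ on whole intervals, whereas A1 and A2 impose them only at the values that Bel takes. The main known repairs are of three kinds.

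- Paris (1994) assumes that the triples of beliefs arising from nested events are dense in $[0,1]^3$. This excludes finite domains.

- One can require the calculus to apply beyond the given domain: to extensions by further events (Snow, 1998; Halpern, 1999b, Theorem 4), to refinements (Arnborg & Sjödin, 2000), or to a family of domains that is jointly dense (Halpern, 1999b, Theorem 5). Hardy (2002) and Van Horn (2017) use different axioms in a similar spirit.

- One can assume the functional equations. Halpern (1999b, Theorem 3) notes that, under the usual continuity and monotonicity conditions, (1) holds in any domain if $F$ is associative and $S$ satisfies $S(S(x))=x$ and $yS(x/y)=S(x)S(S(y)/S(x))$ identically. This is the closest earlier result for a single finite domain. As he points out, the last equation is hard to motivate.

Halpern (1999a, Section 5) asks what is needed if we care about one finite domain and decline to enlarge it. He asks in particular whether associativity of $F$ is enough, and what the functions satisfying Cox's assumptions look like. I answer these questions for rules that can be written down, on domains that are large relative to the rules.

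Call $(F,S)$ a pair of *rules* if

- $F:[0,1]^2\to[0,1]$ is continuous, is strictly increasing in each argument on $(0,1]^2$, and has $F(1,1)=1$;
- $S$ is a continuous, strictly decreasing map of $[0,1]$ onto itself.

These are essentially Paris's conditions without density. Say that Bel *obeys* the rules if it satisfies A1, A2, and

**A0.** $\mathrm{Bel}(V|U)=\mathrm{Bel}(V\cap U|U)\in[0,1]$, and this number is $0$ exactly when $V\cap U=\emptyset$.

Halpern's example satisfies A0. The positivity requirement prevents a small domain from being made large by adding null points.

The rules are *tame* if they are definable, with parameters, in an o-minimal expansion of the real field, that is, an expansion in which every definable subset of $\mathbb R$ is a finite union of points and intervals. This covers all rules built from arithmetic, exponentials, logarithms, real powers, analytic functions restricted to compact boxes, and finitely many case distinctions (van den Dries & Miller, 1994). Tame rules need not be differentiable.

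Fix tame rules, and let Bel obey them on a finite domain whose size exceeds a bound depending only on the rules. The main results are these.

- There is a probability Pr such that each $\Pr(V|U)$ is obtained from $\mathrm{Bel}(V|U)$ by one of finitely many increasing functions, which depend only on the rules (Theorem 3.1).
- If $F$ is associative, or analytic on $(0,1)^2$, then Bel is isomorphic to a probability (Theorem 4.1).

Both conclusions are exact, and the points of $W$ may have very unequal beliefs. No functional equation for $S$ is assumed. Indeed, Cox's equations may be false for the rules in question, so the proofs cannot proceed by establishing them.

Several tools come from elsewhere. The idea that algebraic coincidences on a large grid force a group law is that of Elekes and Rónyai (2000). The antichain argument in Section 2 goes back to Erdős (1945), and Fox, Kwan, and Spink (2021) study related questions for o-minimal sets. The majority argument in Section 3 is modeled on Blum, Luby, and Rubinfeld (1993).

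Section 2 explains what replaces density. Sections 3 and 4 prove the two theorems, Section 5 gives counterexamples that mark their limits, and Section 6 takes stock.

## 2. A Substitute for Density

A finite set of beliefs is never dense. It can, however, be too rich to fit inside a given tame set of lower dimension, and that is all I need.

Fix tame rules, and call a set or function *tame* if it is definable in the same structure. A tame subset of $\mathbb R^k$ is *thin* if its interior is empty. The following facts are standard (van den Dries, 1998, Chapters 3, 4, and 7).

**T1.** Apart from finitely many points, the domain of a tame function of one variable splits into finitely many open intervals, on each of which the function is $C^2$ and either constant or strictly monotone. A tame function of several variables is defined and $C^1$ near every point of its domain outside a thin set.

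**T2.** Tame injections preserve dimension, and a tame subset of $\mathbb R^k$ is thin iff its dimension is less than $k$. Finite unions of thin sets are thin. A tame subset of $\mathbb R^{k+1}$ is thin iff the points of $\mathbb R^k$ over which its section is infinite form a thin set.

**T3.** The finite members of a tame family of sets have bounded size.

**T4.** A tame subset of the plane with finite vertical sections is a finite union of points and *arcs*. An arc is the graph of a tame continuous function on an open interval that is constant or strictly monotone.

**Lemma 2.1:** *For each tame family of subsets of $\mathbb R^k$ there is a $K$ such that no thin member contains a product of $k$ sets of size $K$.*

**Proof:** Take $K$ larger than the bound that T3 gives for finite sections. If a member contains such a product, its section is infinite over every point of a product of $k-1$ sets of size $K$. Now use T2 and induction on $k$. $\square$

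A *$k$-point table* is a belief function $b$ on $\{1,\dots,k\}$ that obeys the rules. The $k$-point tables form a tame subset of a Euclidean space. The *chain* of $b$ is $(x_1,\dots,x_{k-1})$, where $x_i=b(\{1,\dots,i\}|\{1,\dots,i+1\})$. Disjoint nonempty sets $A_1,\dots,A_k\subseteq W$ give a table, obtained by restricting Bel to their unions.

**Lemma 2.2:** *For $\emptyset\ne V\subseteq U$, the number $\mathrm{Bel}(V|U)$ increases strictly with $V$ and decreases strictly with $U$. A table is determined by its chain.*

**Proof:** By A0 and A1, $\mathrm{Bel}(V|U)=1$ iff $U\subseteq V$. For nonempty $V\subseteq U\subseteq T$, A2 reads

$$\mathrm{Bel}(V|T)=F(\mathrm{Bel}(V|U),\mathrm{Bel}(U|T)).\tag{2}$$

Comparing this with the cases $V=U$ and $T=U$ gives the first claim.

By A1 and (2), the chain determines each $b(\{i\})$. If $A$ and $B$ are disjoint and nonempty, the equation $b(B)=F(b(B|\overline A),S(b(A)))$ determines $b(B|\overline A)$ from $b(A)$ and $b(B)$. Then
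$$b(A\cup B)=S\big(F(S(b(B|\overline A)),S(b(A)))\big).$$
So all unconditional beliefs are determined, and (2) determines the rest. $\square$

I shall examine Bel on randomly chosen events. Fix a set $L\subseteq W$, called the *pool*, and divide $W$ into cells $A_1,\dots,A_{k+1}$ as follows. Each point of $L$ independently chooses $A_i$ with probability $\theta_i$. The other points are placed in any way, possibly at random, that is independent of these choices. Call the result a *random arrangement* of

- *type I* if $A_1$ is fixed and nonempty, $\theta_1=0$, and the other $\theta_i$ are positive;
- *type II* if $A_{k+1}$ is fixed, $\theta_{k+1}=0$, and the other $\theta_i$ are positive.

Its table is that of $A_1,\dots,A_k$, and I write $U_i=A_1\cup\dots\cup A_i$. A *random partition* $(A_1,\dots,A_k)$ is an arrangement of type II with $A_{k+1}=\emptyset$.

A statement holds *whp* (with high probability) if its failure probability tends to $0$ as $|L|\to\infty$. The rate may depend on the rules, on $k$, on the $\theta_i$, and on any fixed tame set involved. It may not depend on $W$, on Bel, or on the placement of points outside the pool.

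**Lemma 2.3:** *Consider a random arrangement.*

*(a) Suppose $\theta_j,\theta_{j+1}>0$, and let $\mathcal A$ be an antichain of subsets of $W$, which may depend on the $U_i$ with $i\ne j$. Then whp $U_j\notin\mathcal A$.*

*(b) If $X\subseteq\mathbb R^{k-1}$ is a fixed thin set, then whp $A_1,\dots,A_k$ are nonempty and their chain is outside $X$.*

**Proof:** (a) Condition on everything except the choice between $A_j$ and $A_{j+1}$ made by the pool points in their union. Whp the number $\ell$ of these points is at least a fixed fraction of $|L|$. If an antichain contains a fraction $a_i$ of the $i$-element subsets of an $\ell$-element set, then $\sum_i a_i\le1$ (Lubell, 1966). So the conditional probability that $U_j\in\mathcal A$ is at most the largest point mass of a binomial distribution, which is $O(\ell^{-1/2})$.

(b) Nonemptiness is clear. Consider type I. The sets $U_i$ with $i\ne j+1$ determine $x_1,\dots,x_{j-1}$. Given these sets, the choices of $U_{j+1}$ that produce a prescribed value of $x_j$ form an antichain, by Lemma 2.2.

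It follows by induction on $j$ that $(x_1,\dots,x_j)$ avoids any fixed thin set whp. By T2 and the inductive hypothesis, whp the section of that set over $(x_1,\dots,x_{j-1})$ is finite. Its size is then bounded by T3, so whp $x_j$ avoids it by (a).

For type II, take the coordinates in reverse order and use $U_j$ in place of $U_{j+1}$. $\square$

## 3. Cox's Theorem With Finitely Many Rescalings

The first theorem assumes nothing about the rules beyond tameness.

**Theorem 3.1:** *Let $(F,S)$ be tame rules. There are an integer $N$ and finitely many continuous, strictly increasing functions $g_1,\dots,g_J$, each defined on a subinterval of $[0,1]$ (possibly a single point), with the following property. If Bel obeys the rules on a finite domain $W$ with $|W|\ge N$, then there is a probability Pr on $W$, positive on nonempty sets, such that for every $V$ and every $U\neq\emptyset$,*
$$\Pr(V|U)=g_i(\mathrm{Bel}(V|U))\quad\text{for some }i.$$

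In particular, the conditional events fall into at most $J$ classes, on each of which Bel and Pr induce the same order. The number $J$ does not grow with $W$.

The proof has three stages. First, differentiating the axioms attaches a probability to almost every table. Next, the probabilities attached to random tables are shown to come from one probability on $W$. Finally, the conclusion is transferred from random events to all events.

**Lemma 3.2:** *There are tame functions $Q,H:(0,1)^2\to(0,1)$ and thin sets $X_k\subseteq\mathbb R^{k-1}$, for $k\geq4$, with the following property. If the chain of a $k$-point table $b$ is outside $X_k$, then there is a positive probability $\pi$ on $\{1,\dots,k\}$ such that, whenever $\emptyset\ne V\subsetneq U\subsetneq T$,*

$$\pi(V|U)=Q(x,y)\quad\text{and}\quad\pi(U|T)=H(x,y),\quad\text{where }x=b(V|U),\ y=b(U|T).\tag{3}$$

**Proof:** Write $F_1,F_2$ for the partial derivatives of $F$, and $\Omega=\{1,\dots,k\}$. Outside a thin set, $F$ is locally $C^1$ with $F_1,F_2>0$. Outside a finite set, $S$ is locally $C^1$ with $S'<0$.

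Fix $\emptyset\ne V\subsetneq U\subsetneq T$, and order $\Omega$ so that these sets are initial segments. By (2), $b(V|U)$ and $b(U|T)$ are continuous, strictly increasing functions of disjoint groups of chain coordinates. Together they define an open map from $(0,1)^{k-1}$ to the plane. So the tables for which $(b(V|U),b(U|T))$ is exceptional for $F$ form a set of dimension less than $k-1$. The same holds for the tables with an entry in $(0,1)$ that is exceptional for $S$. By T2 and Lemma 2.2, the chains of all these tables, in the original order, form a thin set.

By T1, we can enlarge this to a thin set $X_k$ such that any chain outside $X_k$ has a neighborhood consisting of chains, on which the table is a $C^1$ function of the chain. Fix such a chain. For $\emptyset\ne V\subsetneq U$, let $\omega_{V|U}$ be the differential of $b(V|U)$ there, and put $\omega_V=\omega_{V|\Omega}$. Differentiating the axioms gives

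$$\omega_{V|T}=F_1(x,y)\,\omega_{V|U}+F_2(x,y)\,\omega_{U|T},\qquad \omega_{U\setminus V|U}=S'(x)\,\omega_{V|U}.\tag{4}$$

Apply the first equation with $T=\Omega$ to both $V$ and $U\setminus V$, and eliminate $\omega_{V|U}$. This shows that $\omega_U$ is a positive combination of $\omega_V$ and $\omega_{U\setminus V}$. By induction, each $\omega_V$ is a positive combination of the $\omega_{\{i\}}$ with $i\in V$.

The $k$ vectors $\omega_{\{i\}}$ therefore span all the $\omega_{V|U}$, including the $k-1$ coordinate differentials. So they satisfy exactly one linear relation, up to scale. For each $V$, the identity $\omega_{\overline V}=S'(b(V))\,\omega_V$ gives such a relation with positive coefficients. Write the relation as $\sum_i e_i=0$, where $e_i$ is a positive multiple of $\omega_{\{i\}}$, and put $e_V=\sum_{i\in V}e_i$. By uniqueness of the relation, each $\omega_V$ is a positive multiple of $e_V$, and any $k-1$ of the $e_i$ are linearly independent.

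For $\emptyset\neq V\subsetneq U\subsetneq\Omega$, (4) now shows that $\omega_{V|U}$ is a positive multiple of $e_V-r(V,U)e_U$ for a unique $r(V,U)>0$. Substituting this into (4) and using linear independence, we get
$$r(V,U)+r(U\setminus V,U)=1,\qquad r(V,T)=r(V,U)\,r(U,T)\quad\text{if }T\ne\Omega.$$
Hence, for each nonempty $T\ne\Omega$, $r(\cdot,T)$ defines a probability on $T$, and these probabilities are related by conditioning. Since $k\geq4$, any three points lie in such a $T$. So the odds $o_{ij}=r(\{i\},\{i,j\})/r(\{j\},\{i,j\})$ satisfy $o_{ij}o_{jl}=o_{il}$. It follows that there is a positive probability $\pi$ on $\Omega$ with $r(V,U)=\pi(V|U)$.

It remains to express $r=\pi(V|U)$ in terms of $x$ and $y$. For $\emptyset\ne A\subsetneq T$, the vector $\omega_{A|T}$ is a positive multiple of $e_A-\pi(A|T)e_T$. This includes $T=\Omega$, since $e_\Omega=0$. Choose $\alpha,\beta>0$ with
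$$e_V-re_U=\alpha\,\omega_{V|U},\qquad e_U-\pi(U|T)e_T=\beta\,\omega_{U|T}.$$
These two vectors are independent, and
$$\omega_{V|T}\propto\alpha\,\omega_{V|U}+r\beta\,\omega_{U|T},\qquad \omega_{U\setminus V|T}\propto-\alpha\,\omega_{V|U}+(1-r)\beta\,\omega_{U|T}.$$
Comparing with (4), and writing $\rho=F_1/F_2$, we find
$$\frac r{1-r}=-S'(x)\,\frac{\rho(S(x),y)}{\rho(x,y)}.$$
This defines a tame function $r=Q(x,y)$ that does not depend on $k$.

Finally, by Lemma 2.2 the table of the three cells $V$, $U\setminus V$, $T\setminus U$ is a tame function of $(x,y)$. From this table, $Q$ gives both $\pi(V|U)$ and $\pi(U\setminus V|T\setminus V)$. These determine $\pi(U|T)$, which defines $H$. Where these recipes do not apply, set $Q$ or $H$ equal to $1/2$. $\square$

Now let Bel obey the rules on $W$, and let $Z$ be a uniformly random subset of $W$. For $X\subseteq W$, if $H(\mathrm{Bel}(Z|X),\mathrm{Bel}(X))$ takes some value with probability greater than $1/2$, call that value $f(X)$. An equation involving $f$ includes the assertion that its terms are defined.

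**Lemma 3.3:** *For a random partition with at least three cells, whp there is a positive probability $\pi$ on the cells that satisfies (3) and agrees with $f$ on every union of some but not all cells.*

**Proof:** Split every cell by an independent $Z$. The result is again a random partition. By Lemmas 2.3(b) and 3.2, whp it carries a positive probability $\pi_Z$ satisfying (3).

The restriction $\pi$ of $\pi_Z$ to the original cells does not depend on $Z$. Indeed, (3) gives $\pi_Z(A_i)=Q(x,y)H(x,y)$, where $x=\mathrm{Bel}(A_i|A_i\cup A_j)$, $y=\mathrm{Bel}(A_i\cup A_j)$, and $j\ne i$. If $X$ is a union of some but not all original cells, (3) also gives $H(\mathrm{Bel}(Z|X),\mathrm{Bel}(X))=\pi(X)$.

By Markov's inequality, whp the original partition is such that more than half of all $Z$ yield a $\pi_Z$. In that case $f(X)=\pi(X)$. $\square$

**Lemma 3.4:** *If $|W|$ exceeds a bound depending only on the rules, there is a probability Pr on $W$, positive on nonempty sets, with the following property. For every random arrangement with $k=4$, whp (3) holds with $\pi=\Pr$ for all unions of $A_1,\dots,A_4$.*

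**Proof:** I measure a set by the change it makes to $f$. Call a random set $X\subseteq\overline A$ a *probe* for a fixed set $A$ if $(X,\overline X)$ is a random partition. Put
$$\Delta_A(X)=f(A\cup X)-f(X).$$

Let $X$ be a probe, and let $Y$ be an independent, uniformly random subset of $\overline A$. Both $(X\cap Y,\,X\setminus Y,\,\overline X)$ and $(A\cup(X\cap Y),\,X\setminus Y,\,\overline{A\cup X})$ are random partitions with the same pool as $X$. By Lemma 3.3, whp
$$f(X)=f(X\cap Y)+f(X\setminus Y),\qquad f(A\cup X)=f(A\cup(X\cap Y))+f(X\setminus Y).$$
Thus $\Delta_A(X)=\Delta_A(X\cap Y)$. The same argument applies with $X$ and $Y$ exchanged, so whp $\Delta_A(X)=\Delta_A(Y)$.

Taking $X$ to be an independent copy of $Y$ shows that $\Delta_A(Y)$ takes one value with probability tending to $1$ as $|\overline A|\to\infty$. Call this value $\Pr(A)$ when $|\overline A|\ge\ell$, where $\ell$ is a sufficiently large constant. Then

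$$\Delta_A(X)=\Pr(A)\quad\text{whp, for every probe }X\text{ for }A.\tag{5}$$

Suppose $A$ and $A'$ are disjoint and $|\overline{A\cup A'}|\ge\ell$. Let $X$ be a uniformly random subset of $\overline{A\cup A'}$. Then $X$ is a probe for $A\cup A'$ and for $A'$, while $A'\cup X$ is a probe for $A$. If $\ell$ is large enough, the three instances of (5) hold together for some $X$. Since
$$\Delta_{A\cup A'}(X)=\Delta_A(A'\cup X)+\Delta_{A'}(X),$$
we get $\Pr(A\cup A')=\Pr(A)+\Pr(A')$. Hence $\Pr(A)=\sum_{w\in A}\Pr(\{w\})$ wherever Pr is defined. Use this formula to extend Pr to a signed measure on $W$.

Next let $X$ be a cell of a random partition, and let $Y$ be a uniformly random subset of $\overline X$. Lemma 3.3, applied to $(X,Y,\overline{X\cup Y})$, gives $\Delta_X(Y)=f(X)$ whp. Conditioning on $X$, whose complement is whp large, (5) gives $\Delta_X(Y)=\Pr(X)$ whp. So whp the probability $\pi$ of Lemma 3.3 agrees with Pr. In particular, $\Pr(W)=1$ when $W$ is large.

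Now take a random arrangement with $k=4$. By Lemmas 2.3(b) and 3.2, whp its table carries a positive probability $\pi$ satisfying (3). Consider the two random partitions
$$\begin{array}{lll}
(A_1\cup A_2,\,A_3,\,A_4,\,A_5)&\text{and}\quad(A_2,\,A_3,\,A_4,\,A_1\cup A_5)&\text{in type I,}\\
(A_1,\,A_2,\,A_3,\,A_4\cup A_5)&\text{and}\quad(A_2,\,A_3,\,A_4,\,A_1\cup A_5)&\text{in type II.}
\end{array}$$
In each of them, whp $\pi$ and Pr are both positive on the first three cells and satisfy (3) there. They therefore give those cells the same ratios. It follows that Pr is a positive multiple of $\pi$ on $A_1,\dots,A_4$, so (3) holds for Pr.

Applying this in type I, with $A_1=\{w\}$ and all other points distributed uniformly, shows that $\Pr(\{w\})>0$ for every $w$. $\square$

**Lemma 3.5:** *There are finitely many tame, positive, continuous, strictly increasing functions $q_i$ on open intervals, depending only on the rules, with the following property. For a random arrangement with $k=4$, whp there is an $i$ such that*
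$$\Pr(U_1|U_2)=q_i(\mathrm{Bel}(U_1|U_2))\ \text{ in type I},\qquad \Pr(U_3|U_4)=q_i(\mathrm{Bel}(U_3|U_4))\ \text{ in type II}.$$

**Proof:** Let $R$ consist of the pairs $(x,r)$ such that $Q(x,t)=r$ for infinitely many $t$, or $H(t,x)=r$ for infinitely many $t$. This set is tame, and by T1 its vertical sections are finite. Decompose it by T4, and let the $q_i$ be its strictly increasing arcs.

In type I, put $(x,r)=(\mathrm{Bel}(U_1|U_2),\Pr(U_1|U_2))$. By Lemma 3.4, whp $Q(x,\mathrm{Bel}(U_2|U_3))=r$. If $(x,r)\notin R$, then by T3 this equation confines $U_3$ to a bounded number of antichains, which are determined by $U_1$ and $U_2$. By Lemma 2.3(a), whp $(x,r)\in R$.

Enlarging $U_2$ strictly lowers both $x$ and $r$. So the sets $U_2$ that put $(x,r)$ at a given point, or on a given constant or decreasing arc, form an antichain. By Lemma 2.3(a) again, whp $(x,r)$ lies on an increasing arc.

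In type II, start from $H(\mathrm{Bel}(U_2|U_3),\mathrm{Bel}(U_3|U_4))=\Pr(U_3|U_4)$. The argument is the same, varying first $U_2$ and then $U_3$. $\square$

**Proof of Theorem 3.1:** For each $i$ and $j$, consider the two equations

$$q_j(F(x,t))=r\,q_i(t),\qquad q_j(F(t,x))=r\,q_i(t).\tag{6}$$

For any one of these equations, the pairs $(x,r)\in(0,1)^2$ for which it has infinitely many solutions $t$ form a tame set. By T1 this set has finite vertical sections.

Every arc $r(x)$ in this set is strictly increasing. To see this, note that by T2 the pairs $(x,t)$ solving the equation with $r=r(x)$ contain an open box. Fixing $t$ in that box shows that $r(x)$ increases strictly on a subinterval, and hence on the whole arc. So the union $R^*$ of all these sets is a finite union of points and strictly increasing arcs.

Now fix $\emptyset\ne V\subsetneq U$, and put $x=\mathrm{Bel}(V|U)$ and $r=\Pr(V|U)$. At least one of $\overline U$, $V$, and $U\setminus V$ contains a third of the points of $W$.

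Suppose that $\overline U$ does. Divide it uniformly at random into $E_1,\dots,E_4$. Both
$$(U,E_1,E_2,E_3,E_4)\quad\text{and}\quad(V,(U\setminus V)\cup E_1,E_2,E_3,E_4)$$
are arrangements of type I. Put $T=U\cup E_1$ and $t=\mathrm{Bel}(U|T)$. By Lemma 3.5 and (2), whp $\Pr(U|T)=q_i(t)$ and $\Pr(V|T)=q_j(F(x,t))$ for some $i$ and $j$. So $t$ solves the first equation in (6). If $(x,r)\notin R^*$, these equations have a bounded number of solutions in all, by T3, and whp $t$ avoids them, by Lemma 2.3(a). For large $W$ this is a contradiction, so $(x,r)\in R^*$.

Suppose instead that $V$ contains a third of the points. Divide $V$ uniformly at random into $E_1,\dots,E_4$, and use the type II arrangements
$$(E_1,E_2,E_3,E_4,\overline V)\quad\text{and}\quad(E_1,E_2,E_3,E_4\cup(U\setminus V),\overline U).$$
Whp $t=\mathrm{Bel}(E_1\cup E_2\cup E_3|V)$ solves the second equation in (6) for some $i$ and $j$. As before, $(x,r)\in R^*$.

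In the remaining case, the preceding argument applies to $U\setminus V$. By A1, $(x,r)$ then lies in the image of $R^*$ under $(x',r')\mapsto(S(x'),1-r')$. This map takes strictly increasing arcs to strictly increasing arcs.

Take as the graphs of the $g_i$ the points and arcs of $R^*$ and of its image, together with $(0,0)$ and $(1,1)$. Every lower bound on $|W|$ used above depends only on the rules. $\square$

## 4. Cox's Theorem With One Rescaling

Cox assumed that $F$ is associative (see Snow, 1998). For tame rules on large domains, that assumption gives his full conclusion.

**Theorem 4.1:** *Let $(F,S)$ be tame rules, and suppose that $F$ is either associative or real analytic on $(0,1)^2$. There are an integer $N$ and an increasing homeomorphism $g$ of $[0,1]$, depending only on the rules, such that every Bel obeying the rules on a finite domain with at least $N$ points satisfies (1) for some probability Pr.*

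The conclusion concerns Bel, and the rules themselves need not be a rescaling of $(xy,1-x)$. For example, let $F(x,y)=xy$, and let $S$ be any tame negation rule that equals $1-x$ outside $[1/4,3/4]$. The probability with weights proportional to $1,10,100,\dots$ obeys these rules on a domain of any size.

If the rules are obeyed only on domains of bounded size, there is nothing to prove. So until the theorem is proved, I assume that they satisfy its hypotheses and are obeyed on arbitrarily large finite domains.

**Lemma 4.2:** *After an increasing change of scale, and passage to a larger o-minimal structure, $F(x,y)=xy$ and $S$ is still tame.*

**Proof:** By (2), the chain of every four-point table satisfies $F(F(x_1,x_2),x_3)=F(x_1,F(x_2,x_3))$. If $F$ is analytic and not associative, the solutions in $(0,1)^3$ form a thin set, contrary to Lemma 2.3(b). So $F$ is associative in either case.

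A continuous, cancellative, associative operation on an interval is conjugate to addition by a continuous, strictly monotone function (Aczél, 1966; Craigen & Páles, 1989). Since $F(1,1)=1$, this gives an increasing homeomorphism $\varphi:(0,1]\to(-\infty,0]$ with
$$\varphi(F(x,y))=\varphi(x)+\varphi(y).$$

Being monotone, $\varphi$ is differentiable almost everywhere. By T1 and T2, we can choose a point $x_0$ of differentiability such that, for all but finitely many $y$, $F$ is $C^1$ with positive partial derivatives near $(x_0,y)$. For such $y$, the displayed equation shows first that $\varphi$ is differentiable at $F(x_0,y)$, and then that
$$\varphi'(y)=\varphi'(x_0)\,F_2(x_0,y)/F_1(x_0,y).$$

Thus $\varphi$ is piecewise an antiderivative of a tame continuous function. Every o-minimal expansion of the real field has an o-minimal expansion that is closed under antiderivatives of continuous functions on intervals (Speissegger, 1999). That expansion defines $\varphi$, log, and exp. Change scale by $e^\varphi$. $\square$

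Write $m(A)=\mathrm{Bel}(A)$, so that $\mathrm{Bel}(V|U)=m(V\cap U)/m(U)$. For $a,b>0$, let $a\oplus b$ be the unique $c>a$ with $S(a/c)=b/c$. The operation $\oplus$ is tame, continuous, strictly increasing in each argument, and homogeneous of degree one. Also $a\oplus b>\max(a,b)$, and $a\oplus b\to b$ as $a\to0$. By A1,
$$m(A\cup B)=m(A)\oplus m(B)\quad\text{for disjoint nonempty }A,B.$$

Put $\nu_1=1$ and $\nu_{j+1}=1\oplus\nu_j$. This increasing sequence is unbounded, since a finite limit $\nu$ would satisfy $\nu=1\oplus\nu>\nu$. If $j$ disjoint sets each have $m\le p$, their union has $m\le\nu_jp$. The same holds with both inequalities reversed.

**Lemma 4.3:** *There are $\lambda,\epsilon_0>0$ such that $(a\oplus b)^\lambda=a^\lambda+b^\lambda$ whenever $a<\epsilon_0b$.*

**Proof:** Let $\epsilon$ be small enough that $S$ is $C^2$ with $S'<0$ on $(0,\epsilon)$. When $x=a/(a\oplus b)<\epsilon$, implicit differentiation gives
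$$\frac{\partial\log(a\oplus b)}{\partial\log a}=\sigma(x),\qquad\text{where }\sigma(x)=\frac{-xS'(x)}{S(x)-xS'(x)}\in(0,1).$$

Let $Y_\epsilon$ be the set of positive triples $(a,b,c)$ with
$$a<\epsilon b,\qquad a\oplus b<\epsilon c,\qquad (a\oplus b)\oplus c=a\oplus(b\oplus c).$$
Take $K$ from Lemma 2.1 for this family. Choose $M$ and $M'$ with $\nu_M>\nu_K/\epsilon$ and $\nu_{M'}>\nu_{2K+M}/\epsilon$.

In a large domain, list the points in nondecreasing order of $m$, and take consecutive blocks of sizes $K$, $M+K$, and $M'+K$. Let $A$, $B$, and $C$ range over the $K$ longest initial segments of the respective blocks. All the triples $(m(A),m(B),m(C))$ lie in $Y_\epsilon$. So $Y_\epsilon$ has nonempty interior.

On that interior, differentiate the associativity equation with respect to $\log a$. With $x=a/(a\oplus b)$ and $y=(a\oplus b)/((a\oplus b)\oplus c)$, this gives

$$\sigma(x)\sigma(y)=\sigma(xy)\tag{7}$$

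on a nonempty open subset of $(0,\epsilon)^2$.

Put $\psi(x)=x\sigma'(x)/\sigma(x)$. Differentiating (7) gives $\psi(x)=\psi(xy)=\psi(y)$ on that open set. So $\psi$ is constant on a subinterval of $(0,\epsilon)$, for every small $\epsilon$. By T1, it equals a constant $\lambda$ on some interval $(0,\epsilon_0)$, and there $\sigma(x)=\beta x^\lambda$. Equation (7) with $\epsilon=\epsilon_0$ gives $\beta=1$, and $\sigma<1$ gives $\lambda>0$.

For fixed $b$, the function $(a\oplus b)^\lambda-a^\lambda$ therefore has derivative $0$ on $0<a<\epsilon_0b$. It tends to $b^\lambda$ as $a\to0$. $\square$

**Proof of Theorem 4.1:** Change scale again, by $x\mapsto x^\lambda$, and redefine $m$, $\oplus$, and $\nu_j$ accordingly. We still have $F(x,y)=xy$. There is now an $\eta\in(0,1)$, depending only on the rules, such that

$$m(X\cup E)=m(X)+m(E)\quad\text{if }X\cap E=\emptyset\text{ and }m(E)\le\eta\,m(X).\tag{8}$$

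It suffices to show that $m$ is additive when $W$ is large.

For $\delta\ne0$, the set $Z_\delta=\{(a,b):a\oplus b-a-b=\delta\}$ meets each ray from the origin at most once, so it is thin. Take $K$ from Lemma 2.1 for this family. Put $\kappa=\eta/\nu_2^2$ and $\tau=\eta\kappa/\nu_{2K}$. Choose $M$ with $\nu_M\tau>1/\eta$, and suppose that $|W|\ge2K+2M$.

Let $A$ and $B$ be disjoint and nonempty. Put $\mu=m(A\cup B)$, and suppose that $\delta=\mu-m(A)-m(B)$ is nonzero. The larger of $m(A)$ and $m(B)$ is at least $\mu/\nu_2$. By (8), both therefore exceed $\eta\mu/\nu_2$. Call a point $w$ *light* if $m(\{w\})\le\tau\mu$.

First suppose that there is a set $L$ of $2K$ light points, so that $m(L)\le\eta\kappa\mu$. Put $A'=A\setminus L$ and $B'=B\setminus L$. Then $m(A')>\kappa\mu$, since otherwise $m(A)\le\nu_2\kappa\mu=\eta\mu/\nu_2$. Likewise $m(B')>\kappa\mu$. By (8), for disjoint $E,E'\subseteq L$ the quantity
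$$m(A'\cup E\cup B'\cup E')-m(A'\cup E)-m(B'\cup E')$$
does not depend on $E$ and $E'$. Taking $E=A\cap L$ and $E'=B\cap L$ shows that it equals $\delta$. Now let $E$ and $E'$ run through nested subsets of two halves of $L$. This puts a $K\times K$ grid inside $Z_\delta$, a contradiction.

So there are fewer than $2K$ light points. The set $A\cup B$ contains fewer than $M$ other points, since $\nu_M\tau>1$. Its complement $X$ therefore contains at least $M$ points that are not light, and $m(X)\ge\mu/\eta$. By (8),
$$m(X)+\mu=m(X\cup A\cup B)=m(X)+m(A)+m(B).$$
This again contradicts $\delta\ne0$.

Hence $m$ is a probability, and $g$ is the composition of the two changes of scale. $\square$

For polynomials, a direct argument gives an explicit bound.

**Proposition 4.4:** *If $(F,S)$ are polynomial rules of degree at most $d$, and Bel obeys them on a finite domain with at least $3d^2$ points, then $F(x,y)=xy$ and $S(x)=1-x$. In particular, Bel is itself a conditional probability.*

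**Proof:** Take disjoint sets $W_1,W_2,W_3$ of size $d^2$. Let $V$, $U$, and $T$ each run through $d^2+1$ nested sets, with
$$V\subseteq W_1\subseteq U\subseteq W_1\cup W_2,\qquad U\subseteq T\subseteq U\cup W_3.$$
The polynomial $F(F(x,y),z)-F(x,F(y,z))$ has degree at most $d^2$, and it vanishes at $(\mathrm{Bel}(V|W_1),\mathrm{Bel}(W_1|U),\mathrm{Bel}(U|T))$. For each of $d^2+1$ values of $y$, it thus vanishes on a $(d^2+1)\times(d^2+1)$ grid. So it is identically zero.

If $F$ has degree $a$ in its first argument, comparing degrees in $x$ gives $a^2\le a$. The same reasoning applies to the second argument, so $F$ is affine in each. We have $F(0,y)=0$ and $F(1,y)=y$ at every positive value $y$ of Bel, and hence $F(x,y)=xy$.

Finally, $S(S(x))=x$ at more than $d^2$ points, and hence everywhere. So $S$ has degree one, and $S(x)=1-x$. $\square$

## 5. Counterexamples in Large Domains

In parts (a) and (b) of the next theorem, the rules stay fixed while the domain grows.

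**Theorem 5.1:** *In each of the following cases, for every $n\ge12$ there is a Bel on $n$ points that obeys the rules, but satisfies (1) for no probability Pr and no one-to-one function $g$:*

*(a) $S(x)=1-x$, and $F$ is a suitable piecewise polynomial $C^1$ function, independent of $n$;*

*(b) $F(x,y)=xy$, and $S$ is a suitable $C^\infty$ function with $S'<0$, independent of $n$;*

*(c) $F(x,y)=xy$, and $S$ is a suitable polynomial of degree less than $2^{24}n^2$.*

By (a), tameness alone does not give a single rescaling. By (b), infinite differentiability cannot replace tameness in Theorem 4.1. By (c), the size needed in Proposition 4.4 grows at least as fast as a constant multiple of $\sqrt d$.

**Proof of (a):** Let $B=\{a_1,a_2,a_3\}$ have weights $1,2,3$. Add $j=n-6$ points of weights $10^4,10^8,\dots,10^{4j}$, and three points $b_1,b_2,b_3$, each of weight $10^{4j+4}$. Let $P$ be the resulting probability. For a small $\delta>0$, let $h$ send $1/3$ to $1/3+\delta$, send $2/3$ to $2/3-\delta$, and fix all other numbers. Define
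$$\mathrm{Bel}(V|U)=\begin{cases}h(P(V|U))&\text{if }U\subseteq B,\\ P(V|U)&\text{otherwise.}\end{cases}$$
Then A0 and A1 hold. For $V\subseteq U\subseteq T$ with $U\neq\emptyset$, put $x=P(V|U)$ and $y=P(U|T)$. Distances below are in the maximum norm. A2 imposes the following requirements.

- If $U\not\subseteq B$, it requires $F(x,y)=xy$. Here $(x,y)$ is within $10^{-3}$ of one of the edges $x=0$, $x=1$, $y=1$, or of the point $(1/2,2/3)$.

- If $U\subseteq B$ and $T\not\subseteq B$, it requires $F(h(x),y)=xy$. Here $y<10^{-3}$, and $x$ either equals $1/3$ or $2/3$, or is at least $1/15$ away from both.

- If $T\subseteq B$, it requires only values on those three edges that agree with multiplication, and $F(h(x),h(y))=h(xy)$ at the six points
$$(\tfrac13,\tfrac12),\ (\tfrac23,\tfrac12),\ (\tfrac14,\tfrac23),\ (\tfrac34,\tfrac23),\ (\tfrac25,\tfrac56),\ (\tfrac35,\tfrac56).$$

Let $\beta_z$ be a $C^1$ piecewise polynomial function that is $1$ within $1/100$ of $z$ and $0$ beyond $1/50$. For each of the six points $z=(u,v)$, put $c_z=h(uv)-h(u)h(v)=O(\delta)$. Then
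$$F(x,y)=xy+\sum_zc_z\beta_z(x,y)-\delta y\,\beta_{(1/3,0)}(x,y)+\delta y\,\beta_{(2/3,0)}(x,y)$$
meets all the requirements. For small $\delta$, independent of $n$, both partial derivatives of $F$ are positive on $(0,1]^2$. So $(F,S)$ is a pair of rules.

Suppose that (1) holds, so that equal beliefs give equal probabilities. The $b_i$ are equally probable, so $g(1/3)=1/3$. Write $p_i=\Pr(\{a_i\})$. From $\mathrm{Bel}(\{a_1,a_2\})=\mathrm{Bel}(\{a_3\})$ we get $p_3=p_1+p_2$. From $\mathrm{Bel}(\{a_1\}|\{a_1,a_2\})=\mathrm{Bel}(\{a_2\}|B)$ we then get $p_2=2p_1$. Thus $g(1/3+\delta)=1/3$ as well, and $g$ is not one-to-one. $\square$

Parts (b) and (c) use a failure of cancellation, of the kind discovered by Kraft, Pratt, and Seidenberg (1959). Let $D$ consist of the six vectors in $\{0,1,-1\}^3$ with coordinate sum $1$. Put $D'=-D$ and $W_0=D\cup D'$. Let $A_i=\{w\in W_0:w_i=1\}$ and $B_i=\{w\in W_0:w_i=-1\}$. Then

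$$\sum_{i=1}^3(1_{A_i}-1_{B_i})=1_D-1_{D'}.\tag{9}$$

Let $\Lambda$ be the linear space of weight vectors $p$ on $W_0$ with $p(A_i)=p(B_i)$ for $i=1,2,3$. It contains the constant vectors. Choose a positive $p\in\Lambda$ whose coordinates in a fixed rational basis of $\Lambda$ are algebraically independent over $\mathbb Q$. Extend $p$ to an $n$-point domain $W\supseteq W_0$ by giving the new points positive rational weights.

Let $\chi(A)$ be $1$ if $A\cap W_0=D$, $-1$ if $A\cap W_0=D'$, and $0$ otherwise. For a small $\epsilon>0$, put
$$m(A)=p(A)+\epsilon\chi(A),\qquad \mathrm{Bel}(V|U)=m(V\cap U)/m(U).$$
This satisfies A0, and A2 with $F(x,y)=xy$. We have $\mathrm{Bel}(A_i)=\mathrm{Bel}(B_i)$ for each $i$, but $\mathrm{Bel}(D)>\mathrm{Bel}(D')$. By (9), no one-to-one $g$ satisfies (1). It remains to find $S$.

Call a pair $V\subseteq U$ *active* if $\chi(V)+\chi(U\setminus V)\ne\chi(U)$, and call $p(V)/p(U)$ its *ratio*. Write $S(x)=1-x+e(x)$. At $x=\mathrm{Bel}(V|U)$, A1 requires $e(x)=0$ if the pair is inactive, and prescribes a value of size $O(\epsilon)$ if it is active. The following lemma, proved in the appendix, keeps these requirements apart.

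**Lemma 5.2:** *The ratio of an active pair $(V,U)$ is a nonconstant rational function of the coordinates of $p$ in $\Lambda$. Any pair $(V',U')$ with the same ratio is active, and $m$ takes the same values on $V'$, $U'\setminus V'$, $U'$ as on $V$, $U\setminus V$, $U$.*

**Proof of (c):** Give every new point weight $1$. Then Bel takes at most $(2^{12}n)^2$ values. By Lemma 5.2, for small $\epsilon$ the requirements on $e$ are consistent. Moreover, as $\epsilon\to0$, each value of Bel at an active pair stays bounded away from all other values of Bel.

Let $e$ be the Lagrange interpolating polynomial. Only the active values contribute to it, so its coefficients are $O(\epsilon)$. For small $\epsilon$ we get $S'<0$ on $[0,1]$, with $S(0)=1$ and $S(1)=0$. $\square$

**Proof of (b):** Choose positive vectors $p_n\to p_\infty$ in $\Lambda$, with $p_\infty$ also positive, and with all their coordinates jointly algebraically independent. In the $n$th domain, use $p_n$ on $W_0$, and give the new points weights $n^{-1},n^{-2},\dots,n^{-(n-12)}$. Let $R_n$ be the finite set of ratios in this domain, and let $R_\infty$ be the set of ratios of $p_\infty$ on $W_0$.

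If $U$ meets $W_0$, the ratio of $(V,U)$ is within $o(1)$ of the $p_\infty$-ratio of $(V\cap W_0,U\cap W_0)$. Otherwise it is within $o(1)$ of $0$ or $1$. Both estimates are uniform as $n\to\infty$. Hence the accumulation points of $\bigcup_nR_n$ lie in $R_\infty$, and those of the active ratios are active ratios of $R_\infty$. By Lemma 5.2 and algebraic independence, an active ratio of $R_n$, for $n\le\infty$, belongs to no other $R_k$ with $k\le\infty$.

We can therefore center pairwise disjoint closed intervals at the active ratios of all the finite-$n$ domains, so that each interval contains no other ratio. The closure $C$ of their union adds only active ratios of $R_\infty$, so $C$ contains no inactive ratio. For each interval, fix a $C^\infty$ bump function that is supported in it and equals $1$ near its center.

In the $n$th domain, take $\epsilon$ so small that the beliefs of inactive pairs stay outside $C$, and the beliefs of active pairs stay where their bump functions equal $1$. Let $e_n$ be the linear combination of that domain's bump functions that meets its requirements. By reducing $\epsilon$ further, make the $C^n$ norm of $e_n$ less than $2^{-n}$. Then
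$$S(x)=1-x+\sum_{n\ge12}e_n(x)$$
is $C^\infty$, has $S'<0$, exchanges $0$ and $1$, and satisfies A1 in every one of the domains. $\square$

## 6. Discussion

For a belief function on one large finite domain that satisfies A0 and obeys fixed continuous, strictly monotone rules, the position is as follows.

- If the rules are tame, belief is probability up to a bounded number of rescalings. More than one may be needed.
- If, in addition, $F$ is associative or analytic, Cox's conclusion holds exactly. His functional equations for $S$ can be dropped.
- If the rules are merely $C^\infty$, his conclusion can fail at every large size, even when $F$ is multiplication.
- For polynomial rules of degree $d$, the size at which his conclusion becomes guaranteed lies between a constant multiple of $\sqrt d$ and $3d^2$.

The order of quantifiers matters: the rules are chosen first, and the domain must be large relative to them. Theorem 5.1(c) shows that this cannot be avoided. For polynomial rules the demand is modest. A language with at least $2\log_2d+2$ propositional variables is large enough, provided that every truth assignment is considered possible.

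Some questions remain. I have an explicit bound on $N$ only for polynomial rules, and even there the exponent is undetermined. The function $F$ in Theorem 5.1(a) is not commutative, and I have not settled whether commutativity could replace associativity in Theorem 4.1. Like Cox's argument, the results also take real-valued belief, A1, and A2 for granted. What they remove, for tame rules and large domains, is the need to assign beliefs to any events outside the domain of interest.

## Appendix A. Proof of Lemma 5.2

By algebraic independence, we may treat each $p(A)$ as a polynomial of degree at most one, with rational coefficients, in the coordinates of $\Lambda$. Its linear part is $p(A\cap W_0)$, which is nonzero if $A$ meets $W_0$.

I first claim the following. Suppose that $\emptyset\ne X\subseteq D$, that $X'\subseteq W_0$, and that $p(X')=r\,p(X)$ as linear forms, for a constant $r>0$. Then

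$$\text{either }\ X'=X\text{ and }r=1,\qquad\text{or }\ X=D\text{ and }X'\supseteq D'.\tag{10}$$

The function $1_{X'}-r1_X$ annihilates $\Lambda$, so it has the form $w\mapsto c\cdot w$ for some $c\in\mathbb R^3$. Its values on $D'$ lie in $\{0,1\}$. Since it is odd, its values on $D$ lie in $\{0,-1\}$. Evaluating at the unit vectors shows that each $c_i$ is $0$ or $-1$.

If $c=(-1,0,0)$, the value at $(-1,1,1)\in D$ is $1$. If $c=(-1,-1,0)$, the value at $(1,1,-1)\in D$ is $-2$. Both are impossible, as are their permutations. So $c=0$ or $c=(-1,-1,-1)$, and these give the two alternatives in (10). The claim also holds with $D$ and $D'$ exchanged.

Now let $(V,U)$ be active, and put $V_0=V\cap W_0$ and $V_1=(U\setminus V)\cap W_0$. Both sets are nonempty, their union is not $W_0$, and one of $V_0$, $V_1$, $V_0\cup V_1$ is $D$ or $D'$. So each of $V_0$ and $V_1$ is contained in $D$ or in $D'$, and at least one of these containments is proper. Applying (10) to that set shows that $p(V_0)$ and $p(V_1)$ are not proportional. Hence $p(V)$ and $p(U\setminus V)$ are nonproportional polynomials of degree one, and the ratio is nonconstant.

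Suppose that $(V',U')$ has the same ratio, and define $V_0'$ and $V_1'$ in the same way. Then
$$p(V)\,p(U'\setminus V')=p(V')\,p(U\setminus V).$$
By unique factorization, there is a constant $r$ with $p(V')=r\,p(V)$ and $p(U'\setminus V')=r\,p(U\setminus V)$. It is positive because $U'\ne\emptyset$. Taking linear parts gives $p(V_i')=r\,p(V_i)$ for $i=0,1$.

By symmetry, assume that $V_1$ is a proper subset of $D$ or of $D'$. Then (10) gives $r=1$ and $V_1'=V_1$. For $V_0$, the second alternative in (10) would give $V_0'\supseteq W_0\setminus V_0\supseteq V_1'$, which is impossible because $V_0'$ and $V_1'$ are disjoint and $V_1'\neq\emptyset$. So $V_0'=V_0$.

Thus $p$ and $\chi$ each take the same values on $V'$, $U'\setminus V'$, $U'$ as on $V$, $U\setminus V$, $U$. The lemma follows. $\square$
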